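# The Exact Coupling Threshold for Pinning Networks of Identical Lipschitz Systems via a Single Impulsive Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical nonlinear systems, coupled diffusively in all state components over a directed graph, with one impulsive controller that reads and resets a single node. The node dynamics are continuously differentiable, globally Lipschitz and uniformly regular along the target, with one-sided Lipschitz constant $\sigma\ge0$. They are otherwise unknown. Let $c$ be the coupling strength, and let $\mu$ be the least real part of a Laplacian eigenvalue that is uncontrollable or unobservable from the pinned node. If $c\mu>\sigma$, a periodic impulse sequence makes the target exponentially stable and attracts any prescribed ball of initial errors, provided that the pinned node starts outside a set of arbitrarily small measure. If $c\mu\le\sigma$, no controller at that node achieves this for the whole class. In general the exceptional set cannot be removed. For almost all weights on a strongly connected graph $\mu=\infty$, so every positive coupling strength suffices. If the uncontrolled network synchronizes globally and exponentially and the pinned node is a root, pinning is global with no exceptional set. The impulses used may be very strong and closely spaced.

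**Keywords:** synchronization, complex networks, impulsive pinning control, coupling threshold.

## I. Introduction

Pinning control aims to steer a whole network by acting on a few of its nodes. Its basic question is how many controllers, and how much coupling, this takes. A standard model is

$$\dot x_i(t)=f(x_i(t),t)-c\sum_{j=1}^n l_{ij}x_j(t),\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb R^m$, $n\ge2$, $c>0$, and $L=[l_{ij}]$ is a graph Laplacian. The goal is to make every $x_i$ converge to a given solution $s$ of $\dot s=f(s,t)$.

In [2], Chen, Liu and Lu showed that one continuous controller suffices when $c$ is large. For undirected graphs, the usual criterion is

$$c\lambda_g>\sigma, \tag{2}$$

where $\sigma$ is the one-sided Lipschitz (QUAD) constant of $f$. Here $\lambda_g$ is the smallest eigenvalue of the grounded Laplacian $L_g$, obtained by deleting the row and column of the pinned node [3]. When node 1 is pinned, $\lambda_g\le l_{11}/(n-1)$. With bounded degrees, (2) thus requires a coupling strength at least proportional to $n$.

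In [1], Liu, Lu and Chen considered the impulsive controller

$$x_1(t_k^+)=x_1(t_k^-)+b_k[s(t_k)-x_1(t_k^-)],\qquad b_k\in\mathbb R. \tag{3}$$

For consensus ($f=0$, $m=1$), they proved that sparse impulses at a root succeed with strengths in a compact subinterval of $(0,1/\xi_1)$, where $\xi$ is the normalized left null vector of $L$. This range allows the controller to throw its node far past the target. They left the nonlinear case for future work. Sufficient conditions for nonlinear networks with one impulsive controller are given in [4], [5]. The recent event-triggered scheme of [6] uses strengths at most one and still assumes a condition of the form (2).

This raises the question of how weak the coupling may be when overshooting is allowed. In this paper, we determine the threshold for the class of Lipschitz dynamics in Definition 2. It is $c\mu>\sigma$, where $\mu$ involves only those modes of $L$ that node 1 cannot excite or cannot see. The threshold concerns exponential pinning on any prescribed ball, apart from a small set of initial states of node 1, and no other controller at node 1 has a lower one. A strongly connected graph with generic weights has no such modes. One controller of the form (3) then suffices for every $c>0$, even when the coupling is far too weak for the network to synchronize.

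The proof treats the nonlinearity by averaging. Since all nodes share the same $f$, averaging over many amplitudes lets the controller shift the entire network almost instantaneously. Sweeping the network through many such shifts then makes the differences between nodes obey a nearly linear equation.

Section II contains definitions and two elementary lemmas. Section III proves the threshold theorem. Section IV treats global pinning on graphs with spanning trees. Section V gives examples, two of which show that our restrictions are needed, and Section VI concludes.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $q=(1,0,\dots,0)^\top$ and $\mathbf 1=(1,\dots,1)^\top$. Matrices indexed by nodes act on tuples of vectors in $\mathbb R^m$ by $(Gz)_i=\sum_jG_{ij}z_j$. We also write $u\otimes y=(u_1y,\dots,u_ny)$.

The Laplacian has zero row sums and $l_{ij}\le0$ for $i\ne j$, with $l_{ij}<0$ exactly when there is an edge from $j$ to $i$. Node 1 is a *root* if every node can be reached from it. In that case $0$ is a simple eigenvalue of $L$, the other eigenvalues have positive real parts, and $\xi_1>0$ [1], [14].

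**Definition 1.** An eigenvalue of $L$ is *hidden* if it has a left or a right eigenvector whose first entry is zero. Let $\mu$ be the least real part of a hidden eigenvalue, with $\mu=\infty$ if there is none. Put $\mathcal K=\operatorname{span}\{q,Lq,L^2q,\dots\}$.

**Definition 2.** Fix $m$, constants $0\le\sigma\le\ell$, and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$. The class $\mathbf F$ consists of the pairs $(f,s)$ such that $f$ and its Jacobian in $x$ are continuous, $\dot s=f(s,t)$, and

$$F(u,t)=f(s(t)+u,t)-f(s(t),t)$$

satisfies, for all $u,a\in\mathbb R^m$ and $t,t'\ge0$,

$$\|DF(u,t)\|\le\ell,\qquad a^\top DF(u,t)a\le\sigma|a|^2, \tag{4}$$

$$|F(u,t)-F(u,t')|\le\omega(|t-t'|)|u|,\qquad |F(u,t)-DF(0,t)u|\le\omega(|u|)|u|. \tag{5}$$

**Remark 1.** If $f$ is autonomous and $C^1$ with bounded Jacobian, and $s$ is bounded, then (5) holds for some $\omega$. For $|u|\le1$, use the uniform continuity of $Df$ on bounded sets and the Lipschitz continuity of $s$. For $|u|\ge1$, the two left sides are at most $2\ell|s(t)-s(t')|$ and $2\ell|u|$. In particular, the target may be chaotic.

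The errors $z_i=x_i-s$ obey

$$\dot z=X(z,t):=F(z,t)-cLz,\qquad z(t_k^+)=J_{1-b_k}z(t_k^-),$$

where $F$ acts node by node and $J_\beta=\operatorname{diag}(\beta,1,\dots,1)$. Solutions are left continuous. Evolution without impulses is called *free motion*.

A *block* of length $T>0$ is a finite list of impulses, given by their strengths and their relative times in $[0,T)$. Started at $t_0$, it defines a map $z(t_0)\mapsto z(t_0+T)$. A *periodic schedule* repeats one block from time $0$ on.

We say that a map $\Phi$ is *within $\epsilon$* of a map $\Theta$ if

$$|\Phi(z)-\Theta(z)|\le\epsilon|z|$$

for all $z$, all starting times and all $(f,s)\in\mathbf F$. Every $O(\cdot)$ and $o(\cdot)$ below is uniform in the same sense.

**Definition 3.** A matrix $G\in\mathbb R^{n\times n}$ is *realizable* if, for every $\epsilon>0$, some block of length at most $\epsilon$ is within $\epsilon$ of $G$. A *program* of length $T>0$ is a finite succession of free motions, of total length $T$, and instantaneous jumps by realizable matrices.

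**Lemma 1.** Each $J_\beta$ is realizable, and so are products and limits of realizable matrices. For every program and every $\epsilon>0$, there is a block of the same length that is within $\epsilon$ of it and has impulses only within time $\epsilon$ of its jumps. In particular, a matrix is realizable if arbitrarily short programs approximate it arbitrarily well.

*Proof.* Free motion of length $\tau$ fixes $0$, is Lipschitz, and is within $O(\tau)$ of the identity as $\tau\to0$. Hence $J_\beta$ is realizable. The claim about limits is immediate.

In a fixed finite composition of Lipschitz maps fixing $0$, replacing each factor by a map within $\epsilon'$ of it changes the result by $O(\epsilon')|z|$. This proves the claim about products.

Given a program, merge consecutive jumps. Replace each jump by a block of length and error at most $\epsilon'$, placed on a piece of an adjacent free motion. The block is within $O(\epsilon')$ of the jump combined with that piece. Now take $\epsilon'$ small. ∎

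A vector field $Y$ has *size $\kappa$* if $Y(0,t)=0$, $Y$ is $\kappa$-Lipschitz in $z$, and $|Y(z,t)-Y(z,t')|\le\kappa\omega(|t-t'|)|z|$. The field $X$ has size $\kappa_0=1+\ell+c\|L\|$.

If $G$ and $G^{-1}$ are realizable, the program "jump by $G$, move freely, jump by $G^{-1}$" gives the flow of $G^{-1}X(Gz,t)$. This field has size $\kappa_0\|G\|\|G^{-1}\|$.

**Lemma 2.** Starting from $z$ at time $t_0$, follow fields $Y_k$ of sizes $\kappa_k$ in turn, for times $\tau_k$. If $\vartheta=\sum_k\kappa_k\tau_k\le1$ and $\tau=\sum_k\tau_k$, then the final state differs from

$$z+\sum_k\tau_kY_k(z,t_0)$$

by at most $\vartheta(2\vartheta+\omega(\tau))|z|$.

*Proof.* Gronwall's inequality gives $|z(t)-z|\le(e^\vartheta-1)|z|\le2\vartheta|z|$. Thus $|Y_k(z(t),t)-Y_k(z,t_0)|\le\kappa_k(2\vartheta+\omega(\tau))|z|$. Integrate this bound. ∎

## III. The Exact Coupling Threshold

Our main result holds for every weighted directed graph.

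**Theorem 1.** Consider the network (1) with the controller (3).

1. Suppose $c\mu>\sigma$, and let $R,\varepsilon>0$. There are a periodic schedule and constants $C,\alpha,r>0$ with the following property. For every $(f,s)\in\mathbf F$, there is a set $E\subset\mathbb R^m$ of Lebesgue measure at most $\varepsilon$ such that
$$|z(t)|\le Ce^{-\alpha t}|z(0)|,\qquad t\ge0, \tag{6}$$
whenever $|z(0)|\le r$, and also whenever $|z(0)|\le R$ and $z_1(0)\notin E$.

2. Suppose $c\mu\le\sigma$. Take $f(x,t)=\sigma x$ and $s=0$, a pair in $\mathbf F$. Then no controller that measures and acts on node 1 alone makes $z(t)\to0$ for all initial states in a nonempty open set.

**Remark 2.** One schedule serves the whole class $\mathbf F$. The set $E$ restricts only the node that the controller can reset. Suppose the controller first places $z_1(0)$ uniformly at random in a unit cube. After enlarging $R$ accordingly, with probability at least $1-\varepsilon$ *all* initial states of the other nodes in the prescribed ball are pinned.

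We prepare the proof with four lemmas. The first shows that the controller can copy the error of its own node onto distant nodes, despite the unknown nonlinearity.

**Lemma 3.** The matrix $I+uq^\top$ is realizable for every $u\in\mathcal K$.

*Proof.* Let $\mathcal U$ be the set of $v\in\mathbb R^n$ with $v_1=0$ such that $I+avq^\top$ is realizable for all real $a$. It is a subspace, since

$$(I+vq^\top)(I+v'q^\top)=I+(v+v')q^\top\quad\text{when }v_1'=0.$$

Put $\mathcal W=\mathcal U+\mathbb Rq$. For $v\in\mathcal U$ we have $I+(v+aq)q^\top=J_{1+a}(I+vq^\top)$. So $I+uq^\top$ is realizable for all $u\in\mathcal W$.

It suffices to prove the following claim: *if $u\in\mathcal W$ has nonnegative entries and $u_1=1$, then $Lu\in\mathcal W$.* Indeed, for $\beta>\max_il_{ii}$, the vectors $(\beta I-L)^kq$ are nonnegative, have positive first entries, and span $\mathcal K$. The claim puts them in $\mathcal W$ by induction.

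Fix such a $u$. The matrices $G_\lambda=I+(\lambda-1)uq^\top$ are realizable, and $G_\lambda^{-1}=G_{1/\lambda}$ for $\lambda\ne0$. Programs can therefore follow

$$Y_\lambda(z,t)=G_{1/\lambda}X(G_\lambda z,t),$$

which has size $O(|\lambda|)$ for $|\lambda|\ge1$. Set $v=G_0Lu=Lu-(Lu)_1u$, so that $v_1=0$. Since $G_\lambda z=\lambda u\otimes z_1+G_0z$ and $G_{1/\lambda}=G_0+O(1/|\lambda|)$,

$$\frac{Y_\lambda(z,t)}{\lambda}=\frac{G_0F(\lambda u\otimes z_1,t)}{\lambda}-c\,v\otimes z_1+O\!\left(\frac{|z|}{|\lambda|}\right). \tag{7}$$

We remove the nonlinear term by averaging over scales. Fix $a\ne0$ and a large integer $N$, and put

$$\lambda(\theta)=\operatorname{sgn}(a)Ne^\theta,\qquad \lambda_k=\lambda(k/N),\quad k=1,\dots,N^2.$$

The function $\gamma(\theta)=F(\lambda(\theta)z_1,t)/\lambda(\theta)$ satisfies $|\gamma|\le\ell|z_1|$ and $|\gamma'|\le2\ell|z_1|$. At $\lambda=\lambda_k$, the $i$th component of the first term on the right of (7) is zero if $u_i=0$. If $u_i>0$, it equals

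$$\frac{F(\lambda_ku_iz_1,t)-u_iF(\lambda_kz_1,t)}{\lambda_k}=u_i\big[\gamma(k/N+\ln u_i)-\gamma(k/N)\big].$$

Rounding $\ln u_i$ to a multiple of $1/N$ changes this by $O(|z|/N)$. After rounding, the sum over the $N^2$ values of $k$ telescopes to $O(N)$ terms. Hence

$$\frac1{N^2}\sum_{k=1}^{N^2}\frac{Y_{\lambda_k}(z,t)}{\lambda_k}=-c\,v\otimes z_1+O(|z|/N). \tag{8}$$

Now follow each $Y_{\lambda_k}$ for the positive time $a/(N^3\lambda_k)$. This cycle has length at most $|a|/N^2$, and $\vartheta=O(1/N)$ in Lemma 2. By (8), the cycle is within $o(1/N)$ of $I-(ac/N)vq^\top$.

That matrix has norm $1+O(1/N)$. Therefore $N$ consecutive cycles are within $o(1)$ of

$$\big(I-(ac/N)vq^\top\big)^N=I-ac\,vq^\top,$$

and their total length is at most $|a|/N$. Lemma 1 gives $v\in\mathcal U$. Thus $Lu=v+(Lu)_1u\in\mathcal W$. ∎

From now on we use the coordinates $w=(y,d)$, where $y=z_1$ and $d_i=z_i-z_1$ for $i=2,\dots,n$. The norms $|w|$ and $|z|$ are equivalent. Define

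$$g=(l_{12},\dots,l_{1n})^\top,\qquad H=[l_{ij}-l_{1j}]_{i,j=2}^n,\qquad \mathcal V=\{v\in\mathbb R^{n-1}:(0,v)\in\mathcal K\}.$$

**Lemma 4.** If $\mathbf 1\in\mathcal K$, then for all $\lambda\in\mathbb R$ and $v\in\mathcal V$ the maps

$$S_\lambda(y,d)=(\lambda y,d),\qquad P_v(y,d)=\big(y,(I+vg^\top)d\big)$$

are realizable.

*Proof.* Lemma 3 with $u=(\lambda-1)\mathbf 1$ gives $S_\lambda$. With $u=(0,v)$, it gives $W_v(y,d)=(y,d+v\otimes y)$. For $\lambda\ne0$, conjugating free motion by $S_\lambda$ yields the field $X_\lambda$ defined by

$$\begin{aligned}\dot y&=\lambda^{-1}F(\lambda y,t)-c\lambda^{-1}g^\top d,\\ \dot d_i&=F(\lambda y+d_i,t)-F(\lambda y,t)-c(Hd)_i.\end{aligned}\tag{9}$$

For every $\lambda\neq 0$, we have $|\dot d|\le(\ell+c\|H\|)|d|$ and $|\lambda^{-1}F(\lambda y,t)|\le\ell|y|$.

Given $a\ne0$, choose $\lambda$ of the opposite sign and follow (9) for time $-a\lambda/c$. As $\lambda\to0$, the result is within $O(|\lambda|)$ of

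$$U_a(y,d)=(y+ag^\top d,\ d).$$

So $U_a$ is realizable.

Suppose $\kappa=1+g^\top v\ne0$. The map $W_vU_1S_\lambda$ sends $(y,d)$ to $(y',d')$, where $y'=\lambda y+g^\top d$ and $d'=d+v\otimes y'$. Since $g^\top d'=\kappa y'-\lambda y$, we obtain

$$S_{\kappa/\lambda}U_{-1/\kappa}W_vU_1S_\lambda(y,d)=\big(y,\ (I+vg^\top)d+\lambda v\otimes y\big).$$

Letting $\lambda\to0$ realizes $P_v$. The case $\kappa=0$ follows by taking the limit of $P_{\beta v}$ as $\beta\to1$. ∎

**Lemma 5.** If $\mu>0$, then $\mathbf 1\in\mathcal K$. Moreover, for every sufficiently small $h>0$, there is $v\in\mathcal V$ such that

$$M=(I+vg^\top)e^{-chH}$$

has spectral radius at most $e^{-c\mu h}$. For $\mu=\infty$, this means that $M$ is nilpotent.

*Proof.* Each eigenvalue of $L$ on $\mathbb R^n/\mathcal K$ has a left eigenvector annihilating $q$, so it is hidden. Since $\mu>0$, $L$ is invertible on this quotient. Then $L\mathbf 1=0$ forces $\mathbf 1\in\mathcal K$.

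The map $z\mapsto d$ on $\mathbb R^n$ intertwines $L$ with $H$, has kernel $\mathbb R\mathbf 1$, and sends $\mathcal K$ onto $\mathcal V$. So $\mathcal V$ is $H$-invariant, and the eigenvalues of $H$ on $\mathbb R^{n-1}/\mathcal V$ are hidden. For every $v\in\mathcal V$, the matrix $M$ preserves $\mathcal V$ and agrees with $M_0=e^{-chH}$ on the quotient.

On $\mathcal V$, we have $M=M_0+v(g^\top M_0)$. The pole assignment theorem [15] provides $v\in\mathcal V$ that moves all observable eigenvalues to zero. Each remaining eigenvalue belongs to an eigenvector $\varphi$ of $M_0$ with $g^\top\varphi=0$.

For small $h$, the matrix $H=-(ch)^{-1}\ln M_0$ is a power series in $M_0-I$. Hence $H\varphi=\nu\varphi$ for some $\nu$. Together with $g^\top\varphi=0$, this gives $L(0,\varphi)=\nu(0,\varphi)$. Thus every nonzero eigenvalue of $M$ is $e^{-ch\nu}$ with $\nu$ hidden. ∎

The last lemma shows that a suitable finite set of amplitudes makes the increments of $F$ almost linear on average, for most $y$.

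**Lemma 6.** Let $B$ be a positive integer and $\delta>0$. There is a finite nonempty set $\Lambda=-\Lambda\subset\mathbb R\setminus\{0\}$ with the following property. For every $(f,s)\in\mathbf F$, there is a Borel matrix function $A(y,t)$, obeying the two bounds in (4), such that

$$\rho(y,t):=\max_{|u|\le B}\Big|\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\big[F(\lambda y+u,t)-F(\lambda y,t)\big]-A(y,t)u\Big|$$

satisfies $\int_{[-B,B]^m}\rho(y,t)\,dy\le\delta$ for all $t\ge0$.

*Proof.* We suppress $t$. For a large integer $K$, tile $\mathbb R^m$ by the cubes $K(j+[0,1)^m)$, $j\in\mathbb Z^m$. Let $\bar D(x)$ be the mean of $DF$ over the cube containing $x$. Set

$$\Lambda=\{\pm K^{2k}:k=1,\dots,K\},\qquad A(y)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\bar D(\lambda y).$$

The bounds (4) survive averaging.

Fix $|u|\le B$, and put $\psi(x)=F(x+u)-F(x)-\bar D(x)u$. Then $|\psi|\le2\ell B$, and $\psi$ is $2\ell$-Lipschitz on each cube. Also,

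$$F(x+u)-F(x)=\int_0^1DF(x+\theta u)u\,d\theta.$$

A cube and its translate by $\theta u$ differ in a fraction $O(1/K)$ of their volume. So the mean of $\psi$ over each cube is $O(1/K)$.

Let $y$ be uniformly distributed in $[-B,B)^m$, and put $\psi_k=\psi(K^{2k}y)$. The grid cells of side $K^{1-2k}$ tile this domain, and these partitions are nested. On each such cell, $\psi_k$ has mean $O(1/K)$.

For $j<k$, as $y$ ranges over the same cell, $K^{2j}y$ stays in one cube and moves by at most $\sqrt m/K$. Thus $\psi_j$ varies by $O(1/K)$ on the cell. It follows that $\mathbb E[\psi_j^\top\psi_k]=O(1/K)$, and therefore

$$\mathbb E\Big|\frac1K\sum_{k=1}^K\psi_k\Big|^2=O(1/K).$$

The symmetry $y\mapsto-y$ gives the same bound for the negative multipliers. So, for each fixed $u$, the quantity maximized in $\rho$ has expectation $O(K^{-1/2})$.

That quantity is $2\ell$-Lipschitz in $u$. Taking an $\eta$-net of the ball $|u|\le B$ with $N_\eta$ points, we get

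$$\mathbb E\rho\le2\ell\eta+N_\eta\,O(K^{-1/2}).$$

Choose $\eta$ small and then $K$ large. These choices depend only on $m,\ell,B,\delta$. ∎

**Proof of Theorem 1, part 1.** After enlarging $R$, it suffices to treat $|y(0)|\le R$ and $|d(0)|\le R$. Fix $h,v,M$ from Lemma 5. Since $c\mu>\sigma$,

$$\theta_p:=e^{\sigma ph}\|M^p\|\to0\qquad(p\to\infty).$$

*Step 1: an auxiliary system.* Let $\Lambda=-\Lambda$ be a finite set of nonzero numbers, to be chosen in Step 3. Let $\bar X$ be the mean of the fields (9) over $\Lambda$. Because $\sum_{\lambda\in\Lambda}1/\lambda=0$, its equations are

$$\begin{aligned}\dot y&=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\lambda^{-1}F(\lambda y,t),\\ \dot d_i&=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\big[F(\lambda y+d_i,t)-F(\lambda y,t)\big]-c(Hd)_i.\end{aligned}\tag{10}$$

The auxiliary system follows (10) and jumps by $P_v$ at the end of each interval of length $h$. Its $y$-component follows an $\ell$-Lipschitz field and is affected neither by $d$ nor by the jumps.

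Below, $C_p$ denotes a sufficiently large constant that is independent of $\Lambda$. During $p$ intervals starting at $t_0$,

$$|y(t)|\le C_p|y(t_0)|,\qquad |d(t)|\le C_p|d(t_0)|. \tag{11}$$

Suppose that, along a solution, the second equation in (10) is written as

$$\dot d_i=A(t)d_i-c(Hd)_i+\chi_i(t),$$

where $A(t)$ is measurable, obeys the bounds (4), and is the same for all $i$. The operator $I\otimes A(t)$ commutes with the coupling and with the jumps. So the homogeneous transition matrix over $p$ intervals is $M^p\otimes\Psi$, where $\Psi$ is the transition matrix of $A(t)$ and $\|\Psi\|\le e^{\sigma ph}$. Variation of constants gives

$$|d((t_0+ph)^+)|\le\theta_p|d(t_0)|+C_p\int_{t_0}^{t_0+ph}|\chi(t)|\,dt. \tag{12}$$

*Step 2: small states with $y=0$.* Fix $p_0$ with $\theta_{p_0}\le1/8$. If $y(t_0)=0$, then $y$ stays zero. We may then take $A(t)=DF(0,t)$, and (5) gives $|\chi|\le\omega(|d|)|d|$. By (11) and (12), there is $r_0>0$, independent of $\Lambda$, such that $p_0$ intervals reduce $|d|$ by a factor of at least four whenever $|d(t_0)|\le r_0$.

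Choose a multiple $p$ of $p_0$ with $\theta_pR\le r_0/4$, and put $T=ph$. Let $\Theta$ be the auxiliary evolution over $p$ intervals, followed by $S_0$. The $y$-component of $\Theta$ is always zero, and

$$|\Theta(0,d)|\le|d|/4\qquad\text{for }|d|\le r_0. \tag{13}$$

*Step 3: large states.* Choose an integer $B\ge C_pR$, and take $\Lambda$ from Lemma 6 with a small $\delta$. Start at $t_0=0$, and write $y(t;y_0)$ for the first component of the solution. By (11), we can use (12) with

$$A(t)=A(y(t;y_0),t),\qquad |\chi(t)|\le\sqrt n\,\rho(y(t;y_0),t).$$

For $t\le T$, the map $y_0\mapsto y(t;y_0)$ has an $e^{\ell T}$-Lipschitz inverse. It sends the ball $|y_0|\le R$ into $[-B,B]^m$. A change of variables yields

$$\int_{|y_0|\le R}\int_0^T\rho(y(t;y_0),t)\,dt\,dy_0\le Te^{m\ell T}\delta.$$

Define

$$E=\Big\{y_0:\ |y_0|\le R,\ \ C_p\sqrt n\int_0^T\rho(y(t;y_0),t)\,dt>\frac{r_0}4\Big\}.$$

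By Markov's inequality, the measure of $E$ is at most $4C_p\sqrt n\,Te^{m\ell T}\delta/r_0$. None of $C_p,T,r_0$ depends on $\Lambda$, so we can fix $\delta$ to make this at most $\varepsilon$. Then (12) gives, for the first period,

$$|\Theta(y,d)|\le r_0/2\qquad\text{if }|y|\le R,\ |d|\le R,\ y\notin E. \tag{14}$$

*Step 4: realization by impulses.* The set $\Lambda$ is now fixed. Divide an interval of length $h$ into $N$ equal cycles. In each cycle, follow the fields $X_\lambda$, $\lambda\in\Lambda$, for equal times. By Lemma 4 this is a program.

By Lemma 2, both one cycle and the flow of $\bar X$ over that cycle equal

$$w+(h/N)\bar X(w,t)+o(1/N)|w|.$$

This flow is $(1+O(1/N))$-Lipschitz, so the total error after $N$ cycles is $o(1)|w|$. The jumps $P_v$ and $S_0$ are realizable. By Lemma 1, blocks of length $T$ therefore approximate $\Theta$ arbitrarily well.

*Step 5: convergence.* Let $\Gamma\ge1$ be a Lipschitz constant of $\Theta$, uniform over starting times and over $\mathbf F$. Use the norm

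$$\|w\|_*=4\Gamma|y|+|d|.$$

If $|d|\le r_0$, then (13) gives

$$\|\Theta(w)\|_*=|\Theta(w)|\le|d|/4+\Gamma|y|=\|w\|_*/4.$$

Choose a block of length $T$ whose map $\Phi$ satisfies

$$\|\Phi(w)-\Theta(w)\|_*\le\min\Big\{\frac14,\frac{r_0}{10\Gamma R}\Big\}\|w\|_*,$$

and repeat it periodically. In the ball $\|w\|_*\le r_0$, each period at least halves $\|w\|_*$. The states in (14) have $\|w\|_*\le5\Gamma R$, so they enter this ball after the first period.

A period contains finitely many fixed impulses, so within it the error grows by at most a fixed factor. This proves (6) with $\alpha=(\ln2)/T$. ∎

**Proof of Theorem 1, part 2.** Let $\nu$ be hidden with $\operatorname{Re}\nu=\mu$. Then $\operatorname{Re}(\sigma-c\nu)\ge0$.

If $\varphi^\top L=\nu\varphi^\top$ and $\varphi_1=0$, then $\varphi^\top z(t)=e^{(\sigma-c\nu)t}\varphi^\top z(0)$, whatever is done at node 1. Convergence forces $z(0)$ into a proper subspace.

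If $L\varphi=\nu\varphi$ and $\varphi_1=0$, fix a nonzero $a\in\mathbb R^m$. The real or the imaginary part of $e^{(\sigma-c\nu)t}\varphi\otimes a$ is a free motion that vanishes at node 1 and does not tend to zero. Adding a small multiple of it to a convergent controlled solution changes neither the measurements nor the control. This gives nonconvergent solutions with initial states arbitrarily close to the given one. ∎

**Remark 3.** For $m=1$, one can take $E=[-\varepsilon/2,\varepsilon/2]$ for the whole class. Use $\Lambda=\{\pm k/K:1\le k\le K^2\}$, and let $A(y,t)$ be the mean of $DF$ over $[-K|y|,K|y|]$. The average in Lemma 6 is then a Riemann sum, and $\rho=O(1/K+1/(K|y|))$ for $0<|y|\le B$. Since $|y(t)|\ge e^{-\ell T}|y(0)|$, inequality (14) holds for large $K$.

**Remark 4.** Every hidden eigenvalue is an eigenvalue of $L_g$, so $\mu\ge\lambda_g$, where for directed graphs $\lambda_g$ denotes the least real part. Going below the coupling in (2) requires overshoot. Indeed, let $f=\sigma x$ and all $b_k\le1$. Nonnegative errors then stay nonnegative, and the errors of the unpinned nodes dominate the solution of $\dot u=(\sigma I-cL_g)u$. So (2) is necessary for such strengths. The same argument applies to a continuous feedback $-k(t)z_1$.

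**Remark 5.** For linear systems, the power of time-varying memoryless output feedback is known from the pole assignment and nullification results in [7], [8], [9]. Coron [10] obtained local stabilization of nonlinear systems by periodic output feedback. Theorem 1 differs in covering large sets of initial states for an unknown nonlinearity, under a condition on the graph and $\sigma$ alone. Several ingredients of its proof have classical origins. Enlarging a set of motions by fast conjugation goes back to Jurdjevic and Kupka [11]. Smoothing a nonlinearity by dither was analyzed by Zames and Shneydor [12]. Linearizing a Lipschitz map by invariant averaging is a device from Banach space geometry [13].

Theorem 1 has the following consequence for typical networks.

**Corollary 1.** If $L$ has no hidden eigenvalue, part 1 of Theorem 1 holds for every $c>0$. The period $T$ and the rate $\alpha$ can then be prescribed, and all impulses can be placed within any prescribed distance $\tau>0$ of the multiples of $T$.

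On a strongly connected graph, there is no hidden eigenvalue for almost every choice of positive weights. The same is true of symmetric weights on a connected undirected graph.

*Proof.* Here $M^{n-1}=0$. Take $p_0=p=n-1$ and $ph<\min\{\tau,T\}$, so that $\theta_p=0$. In the definition of $\Theta$, insert free motion of length $T-ph$ before $S_0$. This multiplies $|d|$ by at most a constant independent of $y$ and $\Lambda$.

By decreasing $r_0$ and then $\delta$, we recover (14), and we obtain (13) with $\beta=e^{-\alpha T}/2$ in place of $1/4$. Step 5, with the norm $\Gamma|y|/\beta+|d|$ and a sufficiently accurate block, gives contraction by $2\beta$ per period. Lemma 1 locates the impulses.

The second assertion is of a kind familiar from structural controllability. By the Hautus test [15], it suffices to show that

$$\det[q,Lq,\dots,L^{n-1}q]$$

and its analogue for $L^\top$ are nonzero polynomials in the weights.

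For the first polynomial, keep only a spanning tree rooted at node 1. Give the edge into $j\ne1$ the weight $a_j>0$, with all $a_j$ distinct, and put $a_1=0$. The eigenvalues of $L$ are the $a_k$. The left eigenvector for $a_k$ is supported on the path from $1$ to $k$. It has $\varphi_k=1$, and $\varphi_i=a_j\varphi_j/(a_i-a_k)$ for each edge $i\to j$ of that path. Hence $\varphi_1\ne0$.

For the second, apply this result to the reversed graph. Choose positive weights on it whose Laplacian $L'$ has no left eigenvector vanishing at node 1. Let $\Xi$ be the positive diagonal matrix formed from its left null vector. Then $\Xi^{-1}L'^\top\Xi$ is a Laplacian of the original graph, and none of its right eigenvectors vanishes at node 1.

For symmetric weights, grow a spanning tree from node 1, attaching each new leaf with a sufficiently small weight. Suppose the tree on $k$ nodes has no hidden eigenvalue, so that its spectrum is simple. As the new weight tends to zero, $k-1$ eigenvectors tend to the old nonconstant ones, extended by zero. Another is $\mathbf 1$, and by orthogonality the last tends in direction to $(1,\dots,1,-k)$. All these limits have nonzero first entries. ∎

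## IV. Global Pinning on Graphs with Spanning Trees

For consensus, an impulse of strength $1/\xi_1$, the endpoint of the range in [1], moves the weighted mean of a synchronized state exactly to the target. The map $S_0$ does the corresponding job for nonlinear networks. It removes both restrictions on the initial state when the network synchronizes by itself.

**Theorem 2.** Let node 1 be a root and $(f,s)\in\mathbf F$. Suppose that, for some $K_0,\alpha_0>0$, every free motion satisfies

$$|d(t)|\le K_0e^{-\alpha_0(t-t_0)}|d(t_0)|,\qquad t\ge t_0\ge0. \tag{15}$$

Let $0<\alpha<\alpha_0$. For every sufficiently large $T$ and every $\tau>0$, there is a $T$-periodic schedule, with impulses only in the last $\tau$ time units of each period, such that (6) holds for all initial states.

*Proof.* The vectors $e^{-tL}q$ lie in $\mathcal K$ and tend to $\xi_1\mathbf 1$, with $\xi_1>0$. Thus $\mathbf 1\in\mathcal K$, and $S_0$ is realizable by Lemma 4.

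Let $\Theta$ be free motion of length $T$ followed by $S_0$. For large $T$, (15) gives

$$|\Theta(w)|\le K_0e^{-\alpha_0T}|w|\le\tfrac12e^{-\alpha T}|w|.$$

By Lemma 1, some block with impulses in the required window differs from $\Theta$ by at most $\frac12e^{-\alpha T}|w|$. It contracts every state by $e^{-\alpha T}$ per period, and the growth within a period is bounded by a fixed factor. ∎

**Corollary 2.** Let the graph be undirected and connected, and let $\lambda_2$ be the smallest positive eigenvalue of $L$. If $c\lambda_2>\sigma$, one periodic schedule at any chosen node pins every $(f,s)\in\mathbf F$ globally and exponentially. If $\lambda_2$ is a multiple eigenvalue, this condition is also necessary.

*Proof.* Let $\bar x$ be the mean of the $x_i$. By (4), the function $V=\sum_i|x_i-\bar x|^2$ satisfies $\dot V\le2(\sigma-c\lambda_2)V$ during free motion. So (15) holds uniformly over $\mathbf F$, and the proof of Theorem 2 gives a common schedule. A multiple eigenvalue has an eigenvector vanishing at the pinned node. In that case $\mu=\lambda_2$, and part 2 of Theorem 1 applies. ∎

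## V. Examples

### A. Example 1: rings, paths and complete graphs

All weights in this example equal one.

The directed ring of [1] has distinct eigenvalues, and its Fourier eigenvectors have no zero entries. Thus $\mu=\infty$.

For an undirected path pinned at an end, the eigenvector recursion shows that $\varphi_1=0$ implies $\varphi=0$. Again $\mu=\infty$, and Theorem 1 applies for every $c>0$. Criterion (2) requires $c$ of order $\sigma n^2$.

For the complete graph with $n\ge3$, we have $\lambda_g=1$ and $\mu=\lambda_2=n$. Criterion (2) requires $c>\sigma$. By Corollary 2, the exact condition for global impulsive pinning of the class $\mathbf F$ is $c>\sigma/n$.

### B. Example 2: the exceptional set is needed

Take $m=1$, $c=1$, $s=0$ and

$$L=\begin{bmatrix}3&-1&-2\\-1&1&0\\-2&0&2\end{bmatrix}.$$

An eigenvector with $\varphi_1=0$ would satisfy $\varphi_2+2\varphi_3=0$, $\varphi_2=\nu\varphi_2$ and $2\varphi_3=\nu\varphi_3$. These equations force $\varphi=0$, so $\mu=\infty$.

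Choose a smooth $f$ with bounded derivative such that $f(0)=0$ and

$$f(2+u)=2+f(u),\qquad f(-1+u)=-2+f(u)\qquad\text{for }|u|\le1/4.$$

Put $x^*=(0,2,-1)^\top$, so that $Lx^*=(0,2,-2)^\top$. If $x(t)$ is a controlled solution with $|x(t)|\le1/4$, then so is $x^*+x(t)$, and the two agree at node 1.

Every schedule that makes $0$ asymptotically stable therefore does the same for $x^*$. For $R>\sqrt5$, the set $E$ in Theorem 1 must contain an interval around $0$. It cannot have measure zero, and the form of $E$ in Remark 3 is the best possible in general.

### C. Example 3: a growth condition is needed

Keep the same network, and let

$$f(x)=2x+x\log_4(1+x^2).$$

This exceeds linear growth only by a logarithmic factor. With $a=x_3/2$ and $\zeta=x_2-a$, the state of node 1 cancels from the equation for $\zeta$:

$$\dot\zeta=f(a+\zeta)-f(a)-\zeta+a\log_4\frac{4+4a^2}{1+4a^2}.$$

The last term has absolute value at most $3|a|/((1+4a^2)\ln4)<1$, and $f'\ge2$. Hence $\dot\zeta\ge\zeta-1$ whenever $\zeta\ge0$. No action at node 1 can pin a state with $\zeta(0)>1$. So the global Lipschitz assumption cannot be dropped from Corollary 1.

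## VI. Conclusions

For identical nodes in the Lipschitz class $\mathbf F$, the coupling threshold of a single impulsive controller is $c\mu>\sigma$. Above it, pinning is exponential on any prescribed ball, apart from a small set of initial states of the pinned node. At or below it, no controller at that node works for the whole class. The threshold vanishes for generic weights on strongly connected graphs. Networks that synchronize globally and exponentially can be pinned globally from any root.

These are existence results. The schedules use exact knowledge of $cL$ and may produce very large transients, and we have not bounded the number or the strength of the impulses. It remains open how the threshold changes when the strengths are bounded, when measurements are noisy, or when only some state components are coupled.
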